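# The Price of k Experts: From Rent-or-Buy to Every Metric Space

Claude

*Autonomous unpublished manuscript*

## Abstract

An online algorithm receives $k$ predictions of its input and does not know which one is best. Gollapudi and Panigrahi (2019) found the optimal deterministic guarantee in this model for ski rental. We find it, up to an absolute constant factor, for metrical task systems on every metric space and for every $k$. The optimal ratio is always $O(\log k)$, improving the earlier $O(k)$, and it is $\Theta((\log k)^{p/(p+1)})$ in any fixed dimension $p$. The error of the best prediction enters only additively, with a constant coefficient. For the parking permit problem, the optimal ratios are $\Theta(\log\log k)$ for deterministic algorithms and $\Theta(\log\log\log k)$ for randomized ones.

## 1. Introduction

A commuter choosing between daily and annual tickets, or an operator deciding how many machines to keep running, weighs a recurring cost against the cost of a change. Such a decision maker often holds many forecasts, for example one for every season on record. A longer list is more likely to contain a good forecast, but is harder to act on.

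Gollapudi and Panigrahi (2019) measured this difficulty for ski rental. If one of $k$ experts is correct, the best deterministic ratio is the $k$-acci constant, which rises from 1 to 2. The skier, however, has only two states, and most online problems have no constant ratio to fall back on. We ask what $k$ experts cost when the space of decisions is arbitrary.

**Metrical task systems.** We are given a metric space $(M,d)$ and a start state $x_0$ (Borodin et al., 1992). At time $t$, a continuous *task* $c_t:M\to[0,\infty)$ arrives. The algorithm picks a state $x_t$ and pays $d(x_{t-1},x_t)+c_t(x_t)$. We write $\mathsf{alg}$ for its total cost and $\mathsf{opt}$ for the infimum over offline schedules. A constraint $x_t\in F$ is encoded by the round-trip cost $2d(\cdot,F)$, so the model includes caching, server problems and set cover.

Each of $k\ge2$ experts announces in advance a finite task sequence $a^j_1,a^j_2,\dots$, which we pad with zero tasks. The error of expert $j$ and the prediction error are
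$$\Delta_j=\sum_t\|c_t-a^j_t\|_\infty,\qquad \Delta=\min_j\Delta_j,$$
where the sum runs over the input so far. For ski rental over a fixed horizon, $\Delta_j$ is the error in the length of the season. Throughout, $\log$ has base 2 and $L=\log k$. Hidden constants are absolute unless stated otherwise.

**Consistency and Robustness.** We use the terms of Lykouris and Vassilvitskii (2018) and Kumar et al. (2018). The *consistency ratio* $\alpha_k(M)$ is the infimum of all $\alpha$ such that, for every start state and every $k$ predictions, some deterministic algorithm has $\mathsf{alg}\le\alpha\cdot\mathsf{opt}$ whenever the input is one of the predictions. An algorithm is *$\beta$-robust* if $\mathsf{alg}\le\beta\cdot\mathsf{opt}$ on all inputs.

**Related work.** The standard approach turns each prediction into an algorithm and combines the $k$ algorithms. This loses a factor $O(k)$ deterministically and $O(\log k)$ with randomization (Fiat et al., 1990; Azar et al., 1993; Antoniadis et al., 2020). The factor $k$ is unavoidable for deterministic combination of arbitrary algorithms. Anand et al. (2022) obtain $O(\log k)$ for fractional covering, and Antoniadis et al. (2023) compete with a changing expert. Wang et al. (2020) and Dinitz et al. (2022) treat particular problems.

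Two works are closest to ours. Eliáš et al. (2024) also start from a list of predicted inputs, and use halving and multiplicative weights for caching and scheduling. Bubeck and Rabani (2019) restrict the number $b$ of distinct tasks, where we restrict the number of sequences. They obtain the deterministic ratio $\Theta(b\log(en/b))$ on $n$ equidistant points. Their bound reappears inside our clusters, and our objection rule in Section 3 is akin to their averaging argument.

**Our Contributions.** For a finite set $S\subseteq M$ and $\theta>0$, let
$$H_\theta(S)=\max\ \sum_{i=1}^{n}\frac{1}{\sum_{j\le i}2^{-\theta d(y_i,y_j)}},$$
where the maximum is over orderings $y_1,\dots,y_n$ of $S$. This is an ordered version of the *spread* of Willerton (2015). As $\theta$ grows, it increases from the $n$th harmonic number to $n$. Define
$$\Psi_M(L)=1+\sup_{S,\theta}\ \min\Big\{H_\theta(S),\ \frac{L}{\theta\operatorname{diam}S}\Big\}.\tag{1}$$
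The supremum is over finite $S$ with $|S|\ge2$ and over $\theta$ with $\theta d(x,y)\ge1$ for all distinct $x,y\in S$. An empty supremum is zero. Scaling the metric does not change $\Psi_M$.

- We show that $\alpha_k(M)=\Omega(\Psi_M(\log k))$ for every $M$ and $k$. (Section 2)
- We give a deterministic algorithm with $\mathsf{alg}\le O(\Psi_M(\log k))\,\mathsf{opt}+O(\Delta)$. Together, the two bounds give our main result (Section 3):
$$\alpha_k(M)=\Theta(\Psi_M(\log k)).$$
- We make the algorithm robust and show that it is optimal at every level of error. (Section 4)
- We determine the deterministic and randomized ratios for parking permits. (Section 5)

**The Price of Using Multiple Experts: Examples.** Formula (1) is easy to evaluate in the usual spaces.

*Arbitrary spaces.* We always have $\Psi_M(L)\le1+L$. A space that is not doubling contains arbitrarily large sets whose diameter is at most four times their minimum distance. Since $H_\theta(S)\ge\ln|S|$, every such space has $\alpha_k=\Theta(\log k)$.

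*Dimension $p$.* In $\mathbb R^p$, a set with minimum distance at least 1 and diameter $D$ has at most $(3D)^p$ points. Hence $\Psi=O(L^{p/(p+1)})$, and the same argument applies in doubling dimension $p$. Conversely, take an integer grid of side about $L^{1/(p+1)}$. All denominators in $H_1$ are bounded in terms of $p$. So $\alpha_k(\mathbb R^p)=\Theta((\log k)^{p/(p+1)})$ for fixed $p$.

*Finite spaces.* On $n$ equally spaced points of a line, the ratio is $\Theta(\min\{n,\sqrt L\})$. On $n$ points at mutual distance 1, we have $H_\theta=\Theta(b\ln(1+n/b))$ with $b=2^\theta$. Predictions therefore beat the classical ratio $\Theta(n)$ until $\log k$ reaches order $n^2$ in the first space, and order $n\log n$ in the second.

## 2. The Ideal Scenario: One Expert Has Zero Error

Consider first $n$ points at unit spacing on a line. The classical adversary charges 1 at the algorithm's current point. When the algorithm has paid $n^2$, some point has been charged at most $n$ times, so $\mathsf{opt}\le2n$. The input is determined by the algorithm's walk, and there are only $2^{O(n^2)}$ such walks. That many experts can list all the resulting inputs, which explains the ratio $\sqrt{\log k}$.

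On equidistant points this strategy is wasteful, because each step takes $\log n$ bits to describe. The adversary can instead charge a $1/b$ fraction of the points at once, using $\log b$ bits.

A general space mixes the two behaviors. We will extract from it a sparse family of nearly equidistant clusters for the adversary, and a cover of comparable weight for the algorithm.

Call a set *$s$-separated* if its distinct points are at distance at least $s$. Let $S$ be finite, nonempty and 1-separated. For $x\in S$ and $s\in\{1,2,4,\dots\}$, let $N(x,s)$ be the largest size of an $s$-separated subset of $S$ within distance $2s$ of $x$. Define a discounted local dimension
$$h(x)=\max_s\ 2^{1-s}\log(2N(x,s))\ \ge 1.$$

**Lemma 1.** *Let $G\subseteq S$ be nonempty and lie within distance $r$ of some point, where $r\ge1$ is an integer. If $h\le\eta$ on $G$, then $1+\ln|G|\le4^r\eta$.*

*Proof.* Let $N_s=\max_{x\in G}N(x,s)$. For $x\in G$, the part of $G$ within $2s$ of $x$ is covered by at most $N_s$ balls of radius $s$ centered in $G$: take a maximal $s$-separated subset. For $s=1$, this part has at most $N_1$ points. Let $s_0<2r$ be the least power of two that is at least $r$. By induction $|G|\le\prod_{s\le s_0}N_s$, so $\log(2|G|)\le\eta\sum_{s\le s_0}2^{s-1}\le4^r\eta$. ∎

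**Lemma 2.** *There is a number $V$ with the following properties.*

*(a) There are pairs $(u_i,v_i)\in S\times[1,\infty)$ with $\sum_iv_i=O(V)$ such that the relation*
$$h(x)\le v_i\,2^{-7d(u_i,x)}\tag{2}$$
*holds for each $x\in S$ with some $i$, and for each $i$ with some $x\in S$.*

*(b) There are disjoint nonempty clusters $U_i\subseteq S$, with centers $z_i\in S$ and integer scales $s_i\ge1$, such that:*

- *$U_i$ lies within distance $2s_i$ of $z_i$;*
- *distinct points $x\in U_i$ and $y\in U_j$, where possibly $i=j$, have $d(x,y)\ge\max(s_i,s_j)/4$;*
- *$\sum_j2^{-16d(z_i,z_j)}\le4$ for every $i$;*
- *$W:=\sum_iW_i=\Omega(V)$, where $b_i=2^{100s_i}$ and $W_i=b_i\ln(1+|U_i|/b_i)$.*

*(c) $H_1(S)=O(V)$ and $W\le5H_{700}(S)$.*

The first two conditions in (b) imply
$$d(z_i,z_j)\le17\,d(x,y)\quad\text{for distinct }x\in U_i,\ y\in U_j.\tag{3}$$

*Proof.* Scan $S$ in nonincreasing order of $h$. Starting from $Z=\emptyset$, add $x$ to $Z$ if
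$$\sum_{z\in Z}h(z)2^{-16d(x,z)}<h(x).\tag{4}$$
At the end, let $V=\sum_{z\in Z}h(z)$. We call $h(z)$ the weight of $z$.

*(a)* Let $\mu(x,r)$ be the weight of $Z$ within distance $r$ of $x$. After the scan, (4) fails for every $x$. Hence $h(x)\le\sum_{r\ge1}2^{-16(r-1)}\mu(x,r)$, and some integer $r\ge1$ satisfies $h(x)\le2^{16-15r}\mu(x,r)$.

For each $r$, scan $S$ in nonincreasing order of $\mu(\cdot,r)$. Keep a point if it is farther than $2r$ from all points kept for this $r$. Give each kept point $u$ the value $v=2^{16-r}\mu(u,r)$. For fixed $r$, the balls of radius $r$ around the kept points are disjoint. So all the values together sum to at most $2^{16}V$.

Given $x$ and its integer $r$, some kept $u$ has $d(u,x)\le2r$ and $\mu(u,r)\ge\mu(x,r)$. Then $h(x)\le v2^{-14r}\le v2^{-7d(u,x)}$. Discard the pairs that satisfy (2) for no $x$. The remaining pairs have $v\ge1$.

*(b)* Fix $z\in Z$. Points added before $z$ are at least as heavy, so by (4) they contribute less than 1 to $\sum_{z'\in Z}2^{-16d(z,z')}$. Summing (4) over all additions gives
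$$\sum_{z\in Z}h(z)\sum_{z'\text{ added after }z}2^{-16d(z,z')}\le V.$$
By Markov's inequality, there is a set $Z'\subseteq Z$ of weight at least $V/2$ such that
$$\sum_{z'\in Z}2^{-16d(z,z')}\le4\quad\text{for all }z\in Z'.\tag{5}$$
All centers will come from $Z'$, which ensures the third condition.

If the points with $h\le204$ carry half the weight of $Z'$, make each of them a singleton cluster of scale 1. Each has $W_i\ge1/2$, and we are done.

Otherwise, retain the points with $h>204$. For each such $z$, fix a scale $s$ attaining $h(z)$ and an $s$-separated set $U(z)$ attaining $N(z,s)$. Then $|U(z)|\ge2^{sh(z)-1}$. Restrict to the heaviest residue class of $\log s$ modulo 4. Weight at least $V/16$ remains, and unequal scales now differ by a factor of at least 16.

Within each scale $s$, scan the points in nonincreasing order of $h$. Keep a point if it is farther than $5s$ from those already kept at that scale. By (5), at most $b=2^{100s}$ points of $Z$ lie within $5s$ of a kept point. Hence $\sum b\,h(z)\ge V/16$, summed over all kept points.

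For each kept $z$, delete from $U(z)$ the points at distance less than $s/2$ from $Z$. A point of $Z$ causes at most one deletion, and only if it is within $5s$ of $z$. So at least $2^{sh(z)-1}-b\ge b\,2^{h(z)/2}$ points remain. They form the cluster of $z$, which has $W_i\ge b\,h(z)/3$. Thus $W=\Omega(V)$.

It remains to check separation. Distinct points in clusters of the same scale $s$ are at distance at least $s$. A cluster of smaller scale lies within $s/8$ of its center, so it is at distance at least $3s/8$ from every cluster of scale $s$.

*(c)* Assign each $x$ to a pair satisfying (2) and to the integer $r$ with $r-1\le d(u_i,x)<r$. Let $G$ be one of the resulting classes. In any ordering of $S$, the $m$th point of $G$ has denominator at least $m4^{-r}$ in $H_1$. By Lemma 1, $G$ contributes at most $16^rv_i2^{-7(r-1)}$. Summing over $r$ and $i$ gives $H_1(S)=O(V)$.

For the second bound, give the $m$th point of $U_i$ the stage $\lceil m/b_i\rceil$. Order the cluster points by stage, and put the rest of $S$ last. For distinct $x\in U_i$ and $y\in U_j$, separation and (3) give
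$$2^{-700d(x,y)}\le b_j^{-1}2^{-16d(z_i,z_j)}.$$
A point of stage $t$ has at most $tb_j$ predecessors in $U_j$, so its denominator is at most $1+4t\le5t$. Thus $U_i$ contributes at least $\frac15\sum_{m=1}^{|U_i|}\frac{b_i}{b_i+m-1}\ge W_i/5$. ∎

We can now prove the lower bound.

**Theorem 1.** *For every metric space $M$ and every $k\ge2$, we have $\alpha_k(M)=\Omega(\Psi_M(\log k))$.*

**Remark.** It suffices to construct tasks on a finite set $Y$ containing $x_0$. Extend a task $f$ to $M$ by $\bar f(x)=\min_{y\in Y}\{f(y)+2d(x,y)\}$. This increases neither $\mathsf{opt}$ nor the errors. Replacing each state of an algorithm by a minimizing $y$ gives an online algorithm on $Y$, whose cost is no larger by the triangle inequality.

*Proof of Theorem 1.* Fix $S$ and $\theta$ as in (1), and scale the metric so that $\theta=1$. Let $D=\operatorname{diam}S$, and let $Y$ be the union of the clusters from Lemma 2. Since $W=\Omega(H_1(S))$, it suffices to force a ratio $\Omega(\min\{W,L/D\})$. As $\alpha_k\ge1$, we may assume $W>1$ and $L\ge403D$. Then $|Y|\ge2$, so every $s_i\le4D$. Start at any point of $Y$.

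*The adversary.* Maintain a live set $A_i\subseteq U_i$, initially all of $U_i$. Suppose the algorithm is at $x\in U_i$. Split $A_i$, by a fixed rule, into at most $b_i$ nonempty parts of size at most $\lceil|A_i|/b_i\rceil$. Remove the part containing $x$, or the first part if $x\notin A_i$. Issue the task that costs $s_i$ on $U_i\setminus A_i$ and zero elsewhere on $Y$. If $A_i$ is now empty, a *round* of cluster $i$ is complete, and we reset $A_i=U_i$.

*The experts.* A step is described by its cluster $i$ and the index of its part. Give it length
$$\lambda=3+16\,d(z_{i'},z_i)+100s_i,$$
where $i'$ is the cluster of the previous step, or the starting cluster for the first step. By Lemma 2(b), the values $2^{-\lambda}$ sum to at most $1/2$ over all possible next steps. So $2^{-\text{total length}}$ sums to at most 1 over all nonempty sequences of steps. At most $2^L=k$ of these sequences have total length at most $L$, and they are our predictions.

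The adversary stops just before the total length would exceed $L$. The first step has length at most $403D\le L$, so the input is one of the predictions.

*The online cost.* Let $\kappa_t$ be the algorithm's cost in step $t$, and let $i_t$ be its cluster before that step. The algorithm either stays and pays $s_{i_t}$, or moves to another point. Hence
$$\kappa_t\ge\max\{s_{i_t}/4,\ s_{i_{t+1}}/4,\ d(z_{i_t},z_{i_{t+1}})/17\}.$$
This gives $\lambda_{t+1}\le684\kappa_t$ and $\lambda_1\le412\kappa_1$. The lengths, including that of the step not issued, sum to more than $L$. Therefore $\mathsf{alg}\ge L/1100$.

*The offline cost.* A removal multiplies $|A_i|+b_i$ by at least $1-1/b_i\ge e^{-2/b_i}$. So a round of cluster $i$ has at least $W_i/2$ steps. If cluster $i$ completes $m_i$ rounds, then $\mathsf{alg}\ge\sum_im_is_iW_i/8$.

An offline schedule can remain in $U_i$ and spend each round at a point that is removed last. It pays at most $D$ initially. For each completed round it pays at most $s_i$ for service and $4s_i$ for movement. Thus $\mathsf{opt}\le D+5m_is_i$ for every $i$. Averaging with weights $W_i$ gives
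$$\mathsf{opt}\le D+\frac{40\,\mathsf{alg}}W\le\Big(\frac{1100D}{L}+\frac{40}{W}\Big)\mathsf{alg}.\qquad∎$$

## 3. Experts with Prediction Errors

We now match the lower bound without assuming that any expert is correct. We begin with two tools that are used again in Section 5.

As in weighted majority (Littlestone & Warmuth, 1994), give expert $j$ the weight $2^{-\Delta_j}$. The total weight starts at $k$, never increases, and is at least $2^{-\Delta}$. So its logarithm falls by at most $L+\Delta$ in all.

A *phase* may be started at any time. Within a phase, we use the weights from its start and count only the errors made since then. The phase is *completed* at the first time when the experts with error above 1 hold at least half the weight. The next lemma adds foresight to the majority-ball argument of Nemirovski and Yudin (1983).

**Lemma 3.** *At most $3(L+\Delta)$ disjoint phases are completed. At the start of a phase, one can name a leader whose error in the phase is at most 3 at all times before completion.*

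*Proof.* A completed phase multiplies the total weight by at most $3/4$, which gives the first claim.

Measure the distance between two predictions as we measure errors, from the start of the phase to time $t$. Let $\tau_j\le\infty$ be the last time at which more than half the weight is within distance 2 of prediction $j$. The leader is an expert maximizing $\tau_j$.

At any time $t$ before completion, the experts with error at most 1 hold more than half the weight. They are pairwise within distance 2, so the leader has $\tau_j\ge t$. The majority around the leader then contains an expert with error at most 1. Hence the leader's error is at most 3. ∎

The second tool is the usual doubling argument.

**Lemma 4.** *Let $\psi\ge1$. Suppose that for each budget $B>0$, an online algorithm $\mathcal A_B$ pays $O(\psi B+\Delta)$ whenever $\mathsf{opt}<B$. Then some online algorithm always pays $O(\psi\cdot\mathsf{opt}+\Delta)$.*

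*Proof.* Stay at $x_0$ as long as this is free. Afterwards $\mathsf{opt}>0$, by continuity of the tasks. At each time, let $B$ be the least power of two exceeding the current value of $\max\{\mathsf{opt},\Delta/\psi\}$. Occupy the state of $\mathcal A_B$, simulated from the beginning. If $\Delta$ becomes infinite, stay put.

The budget never decreases. Route every switch through $x_0$. The period with budget $B$ then costs at most twice what $\mathcal A_B$ has paid by the end of that period, which is $O(\psi B)$. These bounds form a geometric series. ∎

**Preparation.** Write $\Psi=\Psi_M(L)$ and fix a budget. Scale distances and tasks so that the budget equals
$$R=\frac{L}{1400\,\Psi}.$$
Since $\Psi\le2L$, we have $R=\Omega(1)$. Assume $\mathsf{opt}<R$, and work in the ball $X$ of radius $R$ around $x_0$.

Every finite 1-separated set $S\subseteq X$ has $H_{700}(S)\le\Psi$. Indeed, if $|S|\ge2$, the second term of the minimum in (1) is at least $\Psi$ for $\theta=700$, so the first is at most $\Psi-1$. In particular, $|S|\le e^\Psi$. Let $S$ be a maximal 1-separated subset of $X$. Lemma 2 gives pairs $(u_i,v_i)$ with $\sum_iv_i=O(\Psi)$. Define the *cone*
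$$C_i=\{x\in S:\ h(x)\le2^{13}v_i2^{-5d(u_i,x)}\}.$$
It contains the points satisfying (2), with room to spare.

We may assume that all tasks take values in $[0,1]$. Replace each true or predicted task $c$ by $m=\lceil5R\rceil$ copies of $\min\{c,5R\}/m$. Neither $\mathsf{opt}$ nor $\Delta$ increases. To serve the original task, use the state with the smallest value of $c$ among the $m$ simulated states. If this value exceeds $5R$, make a round trip to a state of $X$ with $c<R$, at total cost at most $5R$. This conversion does not increase the cost.

For $y\in S$ and a task sequence $\sigma$, let the *loss* $\ell(y,\sigma)$ be the infimum cost of serving $\sigma$ with states of $X$ within distance 2 of $y$, the first move being free. The loss is superadditive under concatenation and grows by at most 1 per task. The losses of two equally long sequences differ by at most the error between them.

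**Visits.** The basic operation acts on a nonempty set $G\subseteq S$ within distance $r$ of $u_i$. Losses are counted from the start of the visit.

1. Each expert ranks $G$ by the time at which her predicted loss reaches $3r$, earliest first. She *objects* to the first $\lfloor4^{-r}|G|\rfloor$ points.
2. Choose $y\in G$ whose objectors hold at most a $4^{-r}$ fraction of the weight. Such a point exists by averaging.
3. Move from $u_i$ to $y$ and serve tasks near $y$ until the true loss of $y$ reaches $5r$. Then return to $u_i$.
4. Remove from $G$ all points whose true loss is at least 1.

In step 3, start a phase immediately, and another whenever one is completed. In each phase, follow a schedule within distance 2 of $y$ that is within 1 of optimal, among such schedules, for the leader's remaining prediction.

The algorithm is given in Fig. 1. It *sweeps* a cone by making visits until all its points have been removed. Counters select the next cone, in the spirit of the work function algorithm. Moves between tasks are shortcut by the triangle inequality.

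```
Set all counters n_i = 0 and move to some u_i
repeat
  if n_j < n_i − d(u_i, u_j) for some j then
    move to u_j and set i = j
  else                               (sweep cone i)
    for r = 1 to ⌊2R⌋ + 1 do
      G = {x in C_i : r − 1 ≤ d(u_i, x) < r}
      while G is nonempty do make a visit
    end for
    n_i = n_i + 1
  end if
```
*Figure 1. The algorithm for k experts and a fixed budget*

**Theorem 2.** *For every metric space $M$ and every $k\ge2$, there is a deterministic algorithm with*
$$\mathsf{alg}\le O(\Psi_M(\log k))\cdot\mathsf{opt}+O(\Delta).$$
*Consequently, $\alpha_k(M)=\Theta(\Psi_M(\log k))$.*

*Proof.* By Lemma 4, it suffices to show that Fig. 1 costs $O(\Psi R+\Delta)$.

*The cost of a visit.* Consider one phase. On any prefix $a$ of the leader's remaining prediction, our schedule has predicted cost at most $\ell(y,a)+5$. Otherwise, we could replace this prefix and reconnect at cost at most 4, improving the whole schedule by more than 1.

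The leader's error in the phase is at most 4, by Lemma 3 and the bound on the last task. The first move costs at most 4. So the phase costs at most its true loss plus 17. By superadditivity, these losses sum to at most $5r+1$ over the visit. A visit therefore costs $O(r)$, plus 17 for each completed phase. By Lemma 3, the latter terms total $O(L+\Delta)$.

*The cost of a sweep.* Call a finished visit *good* if some expert who did not object to $y$ had error at most $2r$ during it. Call it *bad* otherwise.

A bad visit multiplies the total weight by at most $4^{-r}+2^{-2r}\le2^{-r}$. So the values of $r$ over all bad visits sum to at most $L+\Delta$.

In a good visit, the accurate expert predicted loss at least $3r$ at $y$ by the end of the visit. By her ranking, she predicted at least that much at every point to which she objected. Each of these points has true loss at least $r\ge1$. They are removed along with $y$, so $G$ loses more than a $4^{-r}$ fraction of its points.

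For one value of $r$, a sweep thus makes at most $1+4^r\ln|G|$ good visits, where $G$ is the initial set. By Lemma 1 and the definition of $C_i$, this is $O(16^rv_i2^{-5r})=O(2^{-r}v_i)$. The same bound absorbs a final unfinished visit. Apart from the terms already charged to $L+\Delta$, a sweep of cone $i$ costs $\sum_rO(r2^{-r}v_i)=O(v_i)$.

*The number of sweeps.* The rule for increasing counters maintains
$$n_j\le n_i+d(u_i,u_j)+1\quad\text{for all }i,j.\tag{6}$$
Fix an offline schedule of cost less than $R$, and let $o$ be its current state. Put $\Lambda_i=\log v_i-6d(u_i,o)$. We track one cone $i$, starting with one of largest value $v_{\max}$, and follow the quantity $n_i-\Lambda_i$.

At the start of each sweep, pick $y\in S$ within distance 1 of $o$. If $y\notin C_i$, switch to a cone $j$ that satisfies (2) for $y$. In that case,
$$\log v_j-7d(u_j,y)\ge\log h(y)>13+\log v_i-5d(u_i,y).$$
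Since $d(o,y)\le1$, it follows that
$$\Lambda_j-\Lambda_i\ge1+d(u_i,y)+d(u_j,y)\ge1+d(u_i,u_j).$$
By (6), the switch does not increase the tracked quantity. In either case, $y$ now belongs to the tracked cone.

If the tracked cone is swept to completion, the offline schedule pays at least 1 during the sweep. Otherwise it would stay within distance 2 of $y$, the loss of $y$ would be below 1 in every visit, and $y$ would never be removed.

Movement changes $\Lambda_i$ by at most six times the distance moved. So the tracked quantity grows by at most $7R$ in total. It starts at no more than $6R-\log v_{\max}$, and always $\Lambda_i\le\log v_{\max}$. Hence the tracked counter is at most $13R$. By (6), every counter is at most $15R+1$.

*The total.* Each cone is swept $O(R)$ times, so the sweeps cost $O(R\sum_iv_i)=O(\Psi R)$. A move between cones lowers the current counter by more than the distance moved, and a sweep raises it by 1. These moves therefore cost at most the number of sweeps, plus $R$ for the first move. This is $O(\Psi R)$ because every $v_i\ge1$. Finally, $L=1400\Psi R$. ∎

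## 4. Robustness Together with Consistency

Theorem 2 gives no protection when all experts are far off. We add it by the standard combination of two algorithms (Fiat et al., 1990).

**Theorem 3.** *Given a deterministic $\beta$-robust algorithm, there is a deterministic algorithm with*
$$\mathsf{alg}\le\min\{O(\Psi_M(\log k))\,\mathsf{opt}+O(\Delta),\ \ 16\beta\,\mathsf{opt}\}.$$

*Proof.* Simulate the given algorithm and that of Theorem 2. While either has cost zero, follow it. Afterwards, let $B$ be the least power of two exceeding the smaller of their current costs. Follow the first if its cost is below $B$, and the second otherwise.

Each $B$ accounts for at most two stretches. Each stretch costs at most $2B$, including a return to $x_0$. The total is at most 16 times the smaller final cost. ∎

The resulting guarantee is optimal at every level of error.

**Theorem 4.** *For every $M$, $k\ge2$ and $\eta\ge0$, the best deterministic ratio on inputs with $\Delta\le\eta\cdot\mathsf{opt}$, in the worst case over start states and predictions, is*
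$$\Theta\big(\min\{|M|,\ \Psi_M(\log k)+\eta\}\big).$$

*Proof.* On at most $n$ points of diameter $D$, the work function algorithm pays $O(n)(\mathsf{opt}+D)$ (Borodin et al., 1992; Borodin & El-Yaniv, 1998). If $M$ is finite, run it on the ball of radius $B$ around $x_0$ and double $B$ as in Lemma 4, ignoring the predictions. This gives $\beta=O(|M|)$. Theorems 2 and 3 now yield the upper bound.

Given Theorem 1, it remains to force a ratio $\Omega(n)$ for $n=\min\{|M|,\lfloor\eta\rfloor\}\ge2$. Take $n$ points, scaled to be 1-separated, and an integer $D$ at least their diameter. All experts predict the constant task $D$ followed by $nD$ zero tasks. The input has the same first task, and then charges 1 at the algorithm's state $nD$ times. Extend all tasks as in the remark after Theorem 1.

Some point is charged at most $D$ times, so $D\le\mathsf{opt}\le3D$. Also $\Delta\le nD\le\eta\cdot\mathsf{opt}$ and $\mathsf{alg}\ge nD$. ∎

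## 5. Back to Rent-or-Buy: Parking Permits

In the parking permit problem (Meyerson, 2005), there are $K$ permit types, each with a cost and a duration. A valid permit is needed on every rainy day. Without predictions, there is a deterministic algorithm with $\mathsf{alg}\le K\cdot\mathsf{opt}$ and a randomized one with $\mathbb E[\mathsf{alg}]\le O(\log K)\,\mathsf{opt}$ (Meyerson, 2005; Coester & Turoczy, 2026).

Each expert predicts the set of rainy days. Her error is the number of mispredicted days times the cost of the cheapest permit. Lemma 3 applies unchanged. So does Lemma 4, where a switch means buying the permits that the new algorithm holds. Logarithms in the bounds below are taken to be at least 1.

The order of the days makes experts exponentially cheaper than in general spaces. A change of leader wastes only a few cheap permits, so only about $\log L$ price levels require a real online decision.

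**Theorem 5.** *There is a deterministic algorithm with $\mathsf{alg}\le O(\min\{K,\log\log k\})\,\mathsf{opt}+O(\Delta)$. In the worst case over permit types, this ratio is optimal up to a constant, even if one expert is correct.*

*Proof of the upper bound.* By Lemma 4, we may fix a budget. Scale it to $T=\max\{L,4\}$, and discard the types that cost $T$ or more. Call a type *cheap* if it costs at most 1. Round the other costs up to powers of two, and keep the longest type of each rounded cost. At most $\min\{K,\lceil\log T\rceil\}$ rounded types remain. If no cheap type exists, run the classical algorithm on these types, and we are done.

Otherwise, add a fictitious one-day permit of cost 1 to the rounded types, and let $\mathcal P$ be the classical algorithm for this menu. *Mark* the first rainy day. Afterwards, mark a rainy day $t$ if the rainy days in $[t',t]$ cannot be covered at cost at most 2, where $t'$ is the previous mark. Give only the marked days to $\mathcal P$, and buy the real permits that it buys.

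We first bound the optimum of the input given to $\mathcal P$. By delaying purchases, assume that the permits of an optimal solution are disjoint. Suppose a cheap one covers a mark $t'$, and let $t$ be the next mark. Then the permits starting in $(t',t]$ cost more than 1. So at most $T+1$ marks are covered by cheap permits. Use fictitious permits for these marks, and rounded versions of the other optimal permits for the rest. This costs at most $3T+1$.

A *segment* runs from a mark to the day before the next mark. Its rainy days can be covered at cost at most 2. Start a phase at each mark and after each completion. In a phase, take the longest prefix of the leader's remaining prediction that has a cover of cost at most 5, and fix such a cover $Q$. On a rainy day without a valid permit, buy the type that covers this day in $Q$. If there is none, buy the cheapest type.

Before the phase is completed, the leader's error is at most 3. Her prediction so far can then be covered at cost at most $2+3$, so it lies within the chosen prefix. The phase therefore costs at most 5 for $Q$, 3 for errors and 1 for its last day. Completed phases cost $O(L+\Delta)$ in total.

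Each segment has at most one other phase. Consider a permit of $\mathcal P$ that covers the segment's mark. If it is real and lasts through the segment, this phase is free. Otherwise the permit covers no later mark, and we charge the phase to it. Every permit of $\mathcal P$ costs at least 1, so
$$\mathsf{alg}\le10\operatorname{cost}(\mathcal P)+O(L+\Delta).\tag{7}$$
This is $O(\min\{K,\log T\}\,T+\Delta)$, as required.

*Proof of the lower bound.* We adapt Meyerson's instance and count its inputs. For $0\le i<K$, let type $i$ have cost $2^i$ and duration $(2K)^i$. The horizon is $(2K)^{K-1}$ days. It rains exactly when the algorithm has no valid permit. Stop the rain after $K2^K$ rainy days. If that happens, the ratio exceeds $K$, since $\mathsf{opt}\le2^{K-1}$.

Otherwise every day is covered. Let $P_j$ be the algorithm's spending on type $j$. Cut the horizon into intervals of length $(2K)^i$, and consider those with rain. A permit of type $j\ge i$ meets at most two of them, because it must start or end in each. Any other interval with rain is covered entirely by shorter types, at a prorated cost of at least $K2^i$. Buying type $i$ for each interval with rain gives
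$$\mathsf{opt}\le2\sum_{j\ge i}2^{i-j}P_j+\mathsf{alg}/K.$$
Summing over $i$ yields $K\cdot\mathsf{opt}\le5\,\mathsf{alg}$.

There are at most $(2K)^{K^22^K}\le2^{2^{4K}}$ sets of at most $K2^K$ days. So $k$ experts can list all the inputs when $4K\le\log\log k$. For larger $K$, use only $\lfloor(\log\log k)/4\rfloor$ distinct types. ∎

### 5.1. Randomized Algorithms

Randomization gains one more logarithm.

**Theorem 6.** *There is a randomized algorithm with $\mathbb E[\mathsf{alg}]\le O(\min\{\log K,\log\log\log k\})\,\mathsf{opt}+O(\Delta)$. This ratio is optimal in the same sense.*

*Proof.* Use the randomized classical algorithm as $\mathcal P$. Marks and budgets do not depend on its coins, and (7) holds for every outcome. This gives the upper bound.

For the lower bound, we again adapt an instance of Meyerson. Let $K\ge2$, and give type $i$ cost $2^i$ and duration $K^i$, for $0\le i<K$. Divide a horizon of $K^{K-1}$ days recursively into $K$ equal intervals, so that level $i$ has length $K^i$. The whole horizon is *active*. In each active interval, the first $N$ children are active, where $\Pr[N\ge j]=2^{1-j}$ for $1\le j\le K$, independently across intervals. Active days are rainy. Since $\mathbb EN=2(1-2^{-K})$, the expected number of rainy days is at least $2^{K-2}$.

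We may assume that permits are bought only on rainy days. Condition on the history up to such a day. Each interval containing it has at most one later active sibling in expectation. The rest of its level-$i$ interval, including this day, thus has at most $1+\sum_{j<i}2^j=2^i$ rainy days in expectation. The next level-$i$ interval also has at most $2^i$. So the expected number of rainy days that a permit covers is at most twice its cost. Hence $\mathbb E[\mathsf{alg}]\ge2^{K-3}$.

Let $2^ig_i$ be the expected optimal cost of an active level-$i$ interval. Then $g_0=1$, and by Jensen's inequality,
$$g_i\le\mathbb E\min\{1,Ng_{i-1}/2\}\le g_{i-1}.$$
Let $m=\lfloor\log K\rfloor$. If $g_{i-1}\ge4/m$, the minimum saves at least 1 whenever $N\ge m$, so $g_i\le g_{i-1}-2/K$. Hence $g_{K-1}\le4/m$, and $\mathbb E[\mathsf{alg}]\ge(m/16)\,\mathbb E[\mathsf{opt}]$.

There are at most $2^{K^K}$ inputs, so $k$ experts can list them when $K^2\le\log\log k$. For larger $K$, use fewer distinct types. ∎

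## 6. Conclusions

One explicit quantity, $\Psi_M(\log k)$, determines the deterministic price of $k$ predicted inputs on every metric space. Because the experts predict the input itself, this price is at most logarithmic in $k$, and it is of smaller order exactly when the space is doubling.

Our constants are large and do not recover the exact values known for ski rental. We have also not addressed running time. Practical constants, and efficient implementations for implicitly given spaces, remain open.
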